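# PERSISTENT OSCILLATIONS OF PIECEWISE CONSTANT FRICTION MULTIPLIERS ON UNION-JACK MESHES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

In the saddle-point formulation of a contact problem with a given friction, the friction force is a separate unknown, the Lagrange multiplier. For linear finite elements, Haslinger and Tvrdý proved that the approximate multipliers converge weakly in $L^2$, and hence strongly in $H^{-1/2}$ (see [6], Theorem 4.1 and Remark 4.2). In that theorem the set of multipliers is not discretized. In their computations a multiplier is represented by its values at the nodes of an unspecified quadrature formula, and these values are compared with the tangential stresses. This raises the question whether the computed values converge strongly.

We show that they need not, and we determine their limit behaviour. We consider the midpoint formula, a homogeneous isotropic plane body, and a uniform square mesh with alternating diagonals (the union-jack mesh). Let the exact solution stick on a straight segment, under positive pressure and a smooth body force. Let the friction bound be reached at the two ends of the segment and nowhere inside. Then the error of the friction force on the $i$-th edge is
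$$(-1)^i\alpha(x_i)+o(1),$$
where $\alpha$ does not depend on $h$ and is the unique solution of an explicit double obstacle problem. For a constant body force, $\alpha$ vanishes identically *only if the contact pressure is affine on the segment*. We also give an example in closed form in which

- the displacements converge with the rate $h$;
- the multipliers converge to the exact multiplier at no interior point of the stick zone;
- their error in $H^{-1/2}$ is exactly of order $h^{1/2}$;
- for suitable data, false slip occurs throughout an arbitrarily large proportion of the stick zone.

Linear displacements and edgewise constant multipliers are known to violate the uniform inf-sup condition (see [10]), and oscillating tractions have been observed numerically (see [3], [8]). Error estimates for multipliers have therefore been derived for coarser multiplier meshes, stabilized methods or other stable spaces (see [5], [4], [11]). The related checkerboard instability in the Stokes problem, and its filtering, are analysed in [1], [7]. Failure of the inf-sup condition does not by itself decide what happens for one fixed problem with smooth data, especially as the friction law keeps the multipliers bounded. We know of no earlier proof of non-convergence in this situation, and of no earlier description of the limit.

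The proof uses difference quotients on translation invariant meshes, as in [9], and an iteration of De Giorgi's type [2]. We make no claim about other quadrature formulae or about the undiscretized multiplier.

## 1. SETTING OF THE PROBLEM

Let $\Omega$ be a bounded polygonal Lipschitz domain in the $(x,y)$-plane. Its boundary is divided into parts $\Gamma_u\ne\emptyset$, $\Gamma_\tau$, $\Gamma_0$, $\Gamma_K$, each a finite union of segments. The part $\Gamma_K$ is one segment of the $x$-axis with $\Omega$ on its upper side, and $\bar\Gamma_K\cap(\bar\Gamma_u\cup\bar\Gamma_0)=\emptyset$. We write Hooke's law as
$$\tau(v)=2G\varepsilon(v)+(M-2G)(\operatorname{div}v)\,\mathrm{Id},$$
with constants $M>G>0$. Let $F\in (L^2(\Omega))^2$, $P\in(L^2(\Gamma_\tau))^2$, $g\in C(\bar\Gamma_K)$, $g>0$, and put
$$V=\{v\in (H^1(\Omega))^2\mid v=0\text{ on }\Gamma_u,\ v_n=0\text{ on }\Gamma_0\},\qquad K=\{v\in V\mid v_2\ge0\text{ on }\Gamma_K\},$$
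$$a(u,v)=\int_\Omega\tau(u):\varepsilon(v),\qquad L(v)=\int_\Omega F\cdot v+\int_{\Gamma_\tau}P\cdot v,$$
$$\mathcal J_0(v)=\tfrac12a(v,v)-L(v),\qquad j(v)=\int_{\Gamma_K}g|v_1|.$$

The functional $\mathcal J_0(v)+\int_{\Gamma_K}g\mu v_1$ has a unique saddle-point $(u,\lambda)$ on $K\times\{\mu\in L^2(\Gamma_K)\mid|\mu|\le1\}$, and $u$ minimizes $\mathcal J_0+j$ over $K$ (see [6], Theorem 3.1). The friction force and the normal stress on $\Gamma_K$ are
$$p=g\lambda=\tau_{12}(u),\qquad T_n=\tau_{22}(u).$$

Let $\{\mathcal T_h\}$ be a regular family of triangulations with diameters $O(h)$, compatible with the division of $\partial\Omega$. Let $V_h\subset V$ consist of the continuous piecewise linear fields, and let $K_h=K\cap V_h$. Every element of $K$ is an $H^1$-limit of elements of $K_h$ (see [6], (2.4)). We denote by $x_e$ the midpoint of an edge $e\subset\bar\Gamma_K$ and by $\pi_h$ the nodal interpolation. Constants $C,c_0>0$ do not depend on $h$, and $h$ is always sufficiently small.

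**Definition 1.1.** The approximate solution $(u_h,\lambda_h)$ is a saddle-point of
$$\mathcal J_0(v)+\sum_e|e|\,g(x_e)\,\mu_e\,v_1(x_e),\qquad v\in K_h,\quad|\mu_e|\le1.$$
We regard $\lambda_h$ as an edgewise constant function and put $p_h=g(x_e)\lambda_h$ on $e$.

For constant $g$ the midpoint formula is exact here. We then obtain the general scheme of [6], Section 4, with edgewise constant multipliers.

**Theorem 1.1.** *The approximate solution exists and is unique. Moreover, $u_h\to u$ in $(H^1(\Omega))^2$, $\lambda_h\to\lambda$ weakly in $L^2(\Gamma_K)$, and, in the norm dual to that of $H^{1/2}(\Gamma_K)$,*
$$\|p_h-p\|_{-1/2}\le C\big(\|u_h-u\|_{1,\Omega}+h^{1/2}\big).\tag{1.1}$$

**Proof.** Existence follows from Korn's inequality and the minimax theorem. The field $u_h$ is the unique minimizer of $\mathcal J_0+j_h$ over $K_h$, where $j_h(v)=\sum_e|e|g(x_e)|v_1(x_e)|$. Further,
$$\int_{\Gamma_K}(p_h-p)w=a\big(u-u_h,(w,0)\big)\qquad\text{whenever }(w,0)\in V_h.\tag{1.2}$$
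Taking for $w$ the nodal basis functions one after another, starting at an end of $\Gamma_K$, we see that $p_h$ is unique.

Since $v_1(x_e)$ is the mean of $v_1$ over $e$, we have $|j_h(v)-j(v)|\le o(1)\|v\|_{1,\Omega}$ on $V_h$. By the density of $\{K_h\}$, the bounded family $u_h$ is thus minimizing for $\mathcal J_0+j$. Uniform convexity gives $u_h\to u$.

Extend $\psi\in H^{1/2}(\Gamma_K)$ boundedly to an $H^1$-function vanishing near $\bar\Gamma_u\cup\bar\Gamma_0$, and let $w$ be its Clément interpolant. Then
$$\|w\|_{1,\Omega}+h^{-1/2}\|\psi-w\|_{0,\Gamma_K}\le C\|\psi\|_{1/2}.$$
As $p_h-p$ is uniformly bounded, (1.2) yields (1.1), and the weak convergence follows. ∎

## 2. THE LIMIT BEHAVIOUR OF THE MULTIPLIERS

Let $I\subset\Gamma_K$ be an open interval with $I\times(0,d_0)\subset\Omega$ for some $d_0>0$. Put $x_i=ih$, $y_j=jh$. From now on we assume:

**(A1)** $u=0$ on $I$, and $F$ is of class $C^\infty$ in $I\times[0,d_0)$. By elliptic regularity, so is $u$.

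**(A2)** $T_n<0$ and $r:=g-|p|>0$ on $I$.

**(A3)** Each square $[x_i,x_{i+1}]\times[y_j,y_{j+1}]\subset\bar I\times[0,d_0]$ consists of two triangles of $\mathcal T_h$. They are separated by the diagonal joining the two vertices with an even sum of indices.

The following condition is used only where stated.

**(A4)** $r(x)\to0$ at both ends of $I$.

It holds, for instance, if $I$ lies between two adjacent slip zones and $p$ is continuous at its ends.

Fix $x_*\in I$ and define
$$B(x)=\beta\,T_n(x)+\frac\theta3\int_{x_*}^xF_1(s,0)\,ds,\qquad\theta=\sqrt{\frac M{M+G}},\quad\beta=\frac{M-G}{\sqrt{M(M+G)}}.\tag{2.1}$$
In plane strain with Poisson's ratio $0.3$ one has $\beta\approx0.63$.

**Definition 2.1.** A function $\alpha\in C(I)$ is called an *amplitude* if $|\alpha|\le r$ and

- $\alpha-B$ is concave on each interval where $\alpha<r$;
- $\alpha-B$ is convex on each interval where $\alpha>-r$.

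Thus the graph of $\alpha-B$ is a taut string between the obstacles $-B-r$ and $-B+r$. We denote by $p_i$ the value of $p_h$ on $e_i=(x_i,x_{i+1})$.

**Theorem 2.1.** *Let* (A1)–(A3) *hold.*

(i) *Every sequence $h\to0$ has a subsequence along which*
$$p_i=p(x_i)+(-1)^i\alpha(x_i)+o(1)\tag{2.2}$$
*uniformly on compact subsets of $I$, where $\alpha$ is an amplitude.*

(ii) *Let $\alpha-B$ not be affine on an open interval $I'\subset I$. Then, for all small $h$ in this subsequence, $u_h$ slips in $I'$: there is an edge $e\subset I'$ on which $u_{h,1}(x_e)\ne0$ and $|\lambda_h|=1$.*

(iii) *If* (A4) *holds as well, the amplitude is unique, and* (i), (ii) *hold for the whole family.*

The proof occupies Sections 3–5.

**Corollary 2.1.** *Let* (A1)–(A3) *hold. If $B$ is not affine on $I$, then*
$$\liminf_{h\to0}\|\lambda_h-\lambda\|_{L^1(I)}>0,\qquad\liminf_{h\to0}h^{-1/2}\|p_h-p\|_{-1/2}>0.\tag{2.3}$$
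*Under* (A1)–(A4), *we have $\|p_h-p\|_{0,I}\to\|\alpha\|_{0,I}$, and $\lambda_h\to\lambda$ in $L^2(I)$ if and only if $B$ is affine on $I$.*

**Proof.** Since $r>0$, the zero function is an amplitude exactly when $B$ is affine. Along a subsequence satisfying (2.2), $|p_h-p|\to|\alpha|$ and $|\lambda_h-\lambda|\to|\alpha|/g$ boundedly a.e. in $I$. This proves the assertions on Lebesgue norms. For $\psi\in C_0^\infty(I)$,
$$\int_I(p_h-p)\,\psi\sin\frac{\pi x}h\,dx\to\frac2\pi\int_I\alpha\psi\,dx,\qquad\Big\|\psi\sin\frac{\pi x}h\Big\|_{1/2}\le Ch^{-1/2}.$$
This gives the second inequality in (2.3). ∎

**Remark 2.1.** Averaging removes the oscillation. By Theorem 2.1 (i), $\frac12(p_{i-1}+p_i)=p(x_i)+o(1)$ uniformly on compact subsets of $I$, for the whole family.

## 3. AUXILIARY LINEAR PROBLEMS

We identify a piecewise linear field with its values $v(i,j)$ at the nodes $(x_i,y_j)$. Let $N_{ij}$ be the nodal basis functions, $N^1_{ij}=(N_{ij},0)$ and $N^2_{ij}=(0,N_{ij})$. For $l=1,2$ put
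$$(Av)_l(i,j)=h^{-2}a(v,N^l_{ij}),\qquad F^h_l(i,j)=h^{-2}L(N^l_{ij}).$$
The discrete boundary stress is the vector
$$\sigma_i(v)=h\,(F^h-Av)(i,0).$$

Let $d_1,d_2$ be the forward difference quotients and $\Delta_1,\Delta_2$ the central second difference quotients in $x,y$. Put also
$$Dv(i,j)=\frac{v(i+2,j)-v(i,j)}{2h},\qquad\Delta_{12}v(i,j)=\tfrac12\big[d_2Dv(i-1,j)+d_2Dv(i-1,j-1)\big].$$

On one square, let $v^b,v^t,v^l,v^r$ be the increments of a scalar function along the bottom, top, left and right sides. Then
$$\int v_xw_x=\tfrac12(v^bw^b+v^tw^t),\qquad\int v_yw_y=\tfrac12(v^lw^l+v^rw^r).$$
The integral $\int v_xw_y$ equals $\frac12(v^bw^r+v^tw^l)$ for a rising diagonal and $\frac12(v^bw^l+v^tw^r)$ for a falling one. Summing over squares, we obtain for $j\ge1$
$$\begin{aligned}(Av)_1&=-M\Delta_1v_1-G\Delta_2v_1-(M-G)\big(1+(-1)^{i+j}\big)\Delta_{12}v_2,\\(Av)_2&=-G\Delta_1v_2-M\Delta_2v_2-(M-G)\big(1+(-1)^{i+j}\big)\Delta_{12}v_1.\end{aligned}\tag{3.1}$$
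If $v=0$ at the boundary nodes $x_{i-1},x_i,x_{i+1}$, then
$$\begin{aligned}\sigma_{i,1}(v)&=hF_1^h(i,0)+G\,d_2v_1(i,0)+\tfrac h2(M-G)\big(1+(-1)^i\big)d_2Dv_2(i-1,0),\\\sigma_{i,2}(v)&=hF_2^h(i,0)+M\,d_2v_2(i,0)+\tfrac h2(M-G)\big(1+(-1)^i\big)d_2Dv_1(i-1,0).\end{aligned}\tag{3.2}$$
An interior node belongs to eight or four triangles, according to the parity of $i+j$. Hence, locally uniformly,
$$F^h(i,j)=\big(1+\tfrac13(-1)^{i+j}\big)F(x_i,y_j)+O(h),\qquad j\ge1.\tag{3.3}$$
For $j=0$ the right-hand side is to be halved.

We shall twice use the identity
$$\langle Hw,\eta^2w\rangle=\langle H(\eta w),\eta w\rangle+\tfrac12\sum_{i,k}(\eta_i-\eta_k)^2\,w_i\cdot H_{ik}w_k,\tag{3.4}$$
valid for a symmetric block matrix $H$ and scalar weights $\eta_i$. Here $\langle\cdot,\cdot\rangle$ is the Euclidean product.

Finally, define $\rho\in(0,1)$ by
$$G(\rho+\rho^{-1}-2)=4M,\qquad\text{so that}\quad\frac{1-\rho}{1+\rho}=\theta.\tag{3.5}$$

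**Lemma 3.1.** *Let $Q_s=Q_s(\bar x)=(\bar x-s,\bar x+s)\times[0,s)$ be covered by the mesh* (A3). *Let $v=0$ on the base of $Q_s$, and let $Av=f$ at the nodes of $Q_s$ with $j\ge1$.*

(i) *If $s$ is fixed, each $D^kf$ is bounded uniformly in $h$, and $\|\nabla v\|_{0,Q_s}\to0$, then $d_2D^kv\to0$ uniformly in $Q_{s/2}$ for every $k\ge0$.*

(ii) *There are $C_0,C$, depending only on $M,G$, such that for $f=0$, $\bar x=x_i$ and $s\ge C_0h$,*
$$|a(v,N^l_{i0})|\le C\,\frac hs\,\|\nabla v\|_{0,Q_s}.$$

**Proof.** Fix $s$ and $k$, and suppose that $\|\nabla v\|_{0,Q_s}$ and all $D^nf$ are bounded. Each of the finitely many steps below is carried out on a slightly smaller rectangle than the preceding one, with a smooth cut-off function $\zeta$ vanishing near the top and the lateral sides.

The operator $D$ commutes with $A$. Hence $w=D^nv$ satisfies $Aw=D^nf$ and vanishes on the base. Test this equation by $\pi_h(\zeta^2w)$ and apply (3.4) to the stiffness matrix. Its entries are bounded and couple only neighbouring nodes, so Korn's inequality gives
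$$\|\nabla\pi_h(\zeta w)\|_0\le C\big(\|w\|_0+\|D^nf\|_\infty\big).$$
We have $\|v\|_0\le C\|\nabla v\|_0$ and $\|D^{n+1}v\|_0\le C\|\nabla D^nv\|_0$. By induction, $D^nv$ is bounded in $H^1$ for $n\le k+2$.

Next let $w=\zeta D^nv_1$ with $n\le k+1$. By (3.1) and the definition of $\Delta_{12}$, the grid function $M\Delta_1w+G\Delta_2w$ is bounded in the discrete $L^2$-norm. Since $w(i,0)=0$, summation by parts gives
$$\sum_i\sum_{j\ge1}\Delta_1w\,\Delta_2w=\sum_i\sum_{j\ge0}(d_1d_2w)^2\ge0.$$
Thus $\Delta_2w$ is bounded in $L^2$. The same argument applies to $v_2$.

Consequently, for $z=d_2D^kv$, the functions $z$, $Dz$, $d_2z$, $Dd_2z$ are bounded in $L^2$. Let $\tilde z$ be the piecewise bilinear interpolant of $z$ on either of the sublattices "$i$ even" and "$i$ odd". Then $\tilde z,\tilde z_x,\tilde z_y,\tilde z_{xy}$ are bounded in $L^2$. The one-dimensional Sobolev embedding, applied in each variable, bounds $\tilde z$ in $C^{0,1/2}(\bar Q_{s/2})$.

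In case (i), summation by parts shows that $\tilde z\to0$ in distributions. By equicontinuity the convergence is uniform. In case (ii), the bound for $k=0$ and scaling give $|d_2v|\le Cs^{-1}\|\nabla v\|_{0,Q_s}$ in $Q_{s/2}$. It remains to note that $a(v,N^l_{i0})$ is a bounded combination of the values $v(i',1)=h\,d_2v(i',0)$ with $|i'-i|\le1$. ∎

Let $J_*\subset I$ be a compact interval. Choose a rectangle $R=R_h$ composed of mesh squares. We require that $R$ lie in a fixed compact subset of $I\times[0,d_0)$ and contain a fixed neighbourhood of $J_*$ in the closed upper half-plane.

Let $\varphi=(\varphi_i)$, $\varphi_i\in\mathbb R^2$, be supported on the nodes of $J_*$. Denote by $E\varphi$ the discrete field which equals $\varphi$ on the base of $R$, vanishes on the other sides and outside $R$, and satisfies $AE\varphi=0$ inside $R$. The reduced stiffness matrix $S$ is defined by
$$\langle S\varphi,\varphi'\rangle=a(E\varphi,E\varphi'),\qquad\text{that is,}\qquad(S\varphi)_{i,l}=a(E\varphi,N^l_{i0}).$$

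**Lemma 3.2.** *We have*
$$\langle S\varphi,\varphi\rangle\ge c_0\sum_i|\varphi_{i+1}-\varphi_i|^2,\qquad|S_{ik}|\le\frac C{1+|i-k|^2}.\tag{3.6}$$
*Let $\kappa=2M+G(1-\rho)$. If $\psi$ is smooth with support in $J_*$ and all $\varphi_{i,2}$ vanish, then*
$$\Big|\sum_i(-1)^i\psi(x_i)\big[(S\varphi)_{i,1}-\kappa\varphi_{i,1}\big]\Big|\le C(\psi)\,h^{1/2}\langle\varphi,\varphi\rangle^{1/2}.\tag{3.7}$$

**Proof.** The first inequality follows from Korn's inequality in $V$. Since $E\varphi$ minimizes the energy among the extensions of $\varphi$, we have $\|E\varphi\|_{1,\Omega}^2\le C\langle\varphi,\varphi\rangle$. Hence $|S_{ik}|\le C$.

Let $|i-k|$ be large. Take for $s$ a small fixed multiple of $|x_i-x_k|$, so that $Q_{2s}(x_i)$ and $Q_{2s}(x_k)$ are disjoint and lie in $R$. Put $Q=Q_s(x_i)$, and let $w$ be the extension $E$ of the boundary values of $N^l_{k0}$. Among the discrete fields vanishing on $\partial R$, let $v$ solve
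$$a(v,v')=\int_Q\nabla w:\nabla v'\qquad\text{for all such }v'.$$
Then $\|\nabla v\|_{0,R}\le C\|\nabla w\|_{0,Q}$, $a(v,w)=0$, and $Av=0$ in $Q_s(x_k)$. The choice $v'=w-N^l_{k0}$ and Lemma 3.1 (ii) give
$$\|\nabla w\|_{0,Q}^2=-a(v,N^l_{k0})\le C\,\frac hs\,\|\nabla w\|_{0,Q}.$$
Applying Lemma 3.1 (ii) once more, now to $w$ in $Q$, we get $|S_{ik}|\le C(h/s)^2$.

To prove (3.7), let $W(i,j)=((-1)^i\rho^j,0)$. By (3.1) and (3.5), $AW=0$ for $j\ge1$. Direct computation gives $a(W,N^1_{i0})=(-1)^i\kappa$. Put $\Phi=\pi_h(\psi(x)\zeta(y)W)$, where $\zeta$ is smooth, $\zeta(0)=1$, and $\zeta$ vanishes near and above the top of $R$. Then
$$a(\Phi,N^l_{ij})=\psi(x_i)\zeta(y_j)\,a(W,N^l_{ij})+O(h\rho^j).$$
Expanding $E\varphi$ in the nodal basis, we obtain
$$\sum_i(-1)^i\psi(x_i)(S\varphi)_{i,1}=a(E\varphi,\Phi)=\kappa\sum_i(-1)^i\psi(x_i)\varphi_{i,1}+O\Big(h\sum_{i,j}\rho^j|E\varphi(i,j)|\Big).$$
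Summing differences along columns, we find $\sum_i|E\varphi(i,j)|^2\le C(1+j)\langle\varphi,\varphi\rangle$. Each row has $O(h^{-1})$ nodes, so (3.7) follows from the Cauchy–Schwarz inequality. ∎

The next lemma shows where $B$ comes from. The reaction of a clamped boundary contains an alternating part of order $h$.

**Lemma 3.3.** *Let the discrete fields $Y=Y_h$ satisfy $AY=F^h$ inside $R$ and vanish at the nodes of an open interval $J'\subset J_*$. Suppose that $\|Y-u\|_{1,R}\to0$, and put $s_i=\sigma_{i,1}(Y)$. Then, uniformly on compact subsets of $J'$,*
$$\sigma_i(Y)=\big(p(x_i),T_n(x_i)\big)+o(1),\qquad s_i-s_{i-1}=O(h),\tag{3.8}$$
$$s_{i+1}-2s_i+s_{i-1}=-2(-1)^ihB'(x_i)+o(h).\tag{3.9}$$

**Proof.** By (A1) and (3.1), all the quotients $D^k(F^h-A\pi_hu)$ are bounded at interior nodes. Apply Lemma 3.1 (i) to $Y-\pi_hu$. On a rectangle of fixed height over the given compact set we obtain
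$$d_2D^kY=\partial_y\partial_x^ku+o(1),\qquad k=0,1,2.\tag{3.10}$$
In particular, $Y$ is bounded there and $D^2Y(i,j)=O(jh)$.

On $I$ we have $p=G\partial_yu_1$ and $T_n=M\partial_yu_2$. Hence (3.2) gives the first relation in (3.8), and also $s_{i+1}-s_{i-1}=O(h)$. The second relation in (3.8) will therefore follow from (3.9).

Put
$$\gamma=\tfrac13F_1+(M-G)\partial_x\partial_yu_2,\qquad\gamma_0=F_1+(M-G)\partial_x\partial_yu_2.$$
By (3.1)–(3.3) and (3.10),
$$-M\Delta_1Y_1-G\Delta_2Y_1=\gamma_0+(-1)^{i+j}\gamma+o(1),\qquad j\ge1,\tag{3.11}$$
$$s_i=\frac Gh\,Y_1(i,1)+\frac h2\big(\gamma_0+(-1)^i\gamma\big)(x_i,0)+o(h).\tag{3.12}$$

Fix $i$ and let $\omega_j=\Delta_1Y_1(i,j)$, so that $\omega_0=0$. Apply $h^2\Delta_1$ to (3.11) and use the identity
$$h^2\Delta_1^2Y_1(i,j)=4D^2Y_1(i-2,j)-4\omega_j.$$
We get
$$4M\omega_j-G(\omega_{j+1}-2\omega_j+\omega_{j-1})=-4(-1)^{i+j}\gamma(x_i,0)+O(jh)+o(1).$$
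Multiply by $\rho^j$ and sum over $1\le j\le c_0/h$. By (3.5), the left-hand side reduces to $G\omega_1$ and two terms at the upper end. These two are exponentially small, because $\omega_j=O(h^{-2})$. Thus
$$G\omega_1=\frac{4\rho}{1+\rho}(-1)^i\gamma(x_i,0)+o(1).$$
By (3.12), the left-hand side of (3.9) equals
$$hG\omega_1-2h(-1)^i\gamma(x_i,0)+o(h)=-2h(-1)^i\theta\gamma(x_i,0)+o(h).$$
Finally, $\theta\gamma(x,0)=B'(x)$ by (2.1). ∎

## 4. THE APPROXIMATE DISPLACEMENT IN THE STICK ZONE

Put
$$U_i=u_h(x_i,0),\qquad m_i=\tfrac12(U_{i,1}+U_{i+1,1}),\qquad g_i=g(x_{e_i}).$$
Definition 1.1 implies $Au_h=F^h$ at interior nodes, together with
$$\sigma_{i,1}(u_h)=\tfrac12(p_{i-1}+p_i),\qquad|p_i|\le g_i,\qquad p_im_i=g_i|m_i|,\tag{4.1}$$
$$U_{i,2}\ge0,\qquad\sigma_{i,2}(u_h)\,U_{i,2}=0.\tag{4.2}$$
So far we know only that $U\to0$ in $L^2(I)$. The aim of this section is the local bound $U_i=O(h^2)$.

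Let $\chi\in C_0^\infty(I)$, $0\le\chi\le1$, be equal to $1$ on an open interval $J'$. Take $J_*\supset\operatorname{supp}\chi$ and put $Y=u_h-E(\chi U)$. With $\zeta$ as in the proof of (3.7), the field $\pi_h(\chi(x)\zeta(y)(u_h-\pi_hu))$ is an extension of $\chi U$. Hence
$$\|E(\chi U)\|_{1,R}\le C\|u_h-\pi_hu\|_{1,R}\to0.$$
Thus Lemma 3.3 applies to $Y$, and
$$\sigma_i(u_h)=\sigma_i(Y)-h^{-1}\big(S(\chi U)\big)_i.\tag{4.3}$$
Fix a compact interval $J_0\subset J'$. By (A2) and (3.8), there is $\varepsilon_0\in(0,1)$ such that
$$|s_i|\le g_i-2\varepsilon_0,\qquad\sigma_{i,2}(Y)\le-2\varepsilon_0\qquad\text{for }x_i\in J_0.\tag{4.4}$$

**Lemma 4.1.** *Let $\eta:I\to[0,1]$ be supported in $J_0$ and Lipschitz with a constant $\ell\in[1,h^{-1}]$, and put $\eta_i=\eta(x_i)$. Let $\varphi$ be supported in $J_*$, and put $\Theta=h\sum_i|\varphi_i|$. Suppose that, wherever $\eta_i\ne0$,*
$$\varphi_i=U_i,\qquad\sigma_i(u_h)=\sigma_i(Y)+f_i-h^{-1}(S\varphi)_i,\qquad|f_i|\le\varepsilon\le\varepsilon_0.\tag{4.5}$$
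*Then, with $C$ independent of $\eta,\ell,\varphi,\varepsilon$,*
$$h\sum_i\big(\eta_i\eta_{i+1}|m_i|+\eta_i^2U_{i,2}\big)\le C\big(\ell^2\Theta^2+\ell^2h^3+h\varepsilon^2\big),\tag{4.6}$$
$$h\sum_i\eta_i^2|U_i|\le C\ell^2\big(\Theta^2+h^{1/2}\Theta+h^2+h\varepsilon\big).\tag{4.7}$$

**Proof.** Set $f_i=0$ where $\eta_i=0$. Denote the left-hand side of (4.6) by $X$, and put
$$w_i=\eta_iU_i,\qquad Z^2=\sum_i|w_{i+1}-w_i|^2,\qquad t_i=\eta_i^2U_{i,1}.$$
Multiply the equation for $\sigma_i(u_h)$ in (4.5) by $h\eta_i^2U_i$ and sum. By (4.1) and (4.2),
$$\langle S\varphi,\eta^2\varphi\rangle+\Sigma_1+\Sigma_2=0,\tag{4.8}$$
where
$$\Sigma_1=h\sum_i\big[\tfrac12(p_{i-1}+p_i)-s_i-f_{i,1}\big]t_i,\qquad\Sigma_2=-h\sum_i\big[\sigma_{i,2}(Y)+f_{i,2}\big]\eta_i^2U_{i,2}.$$
By (3.6), $(\eta_i-\eta_k)^2|S_{ik}|\le C\ell^2h^2$. Hence (3.4), (3.6) and (4.4) give
$$\langle S\varphi,\eta^2\varphi\rangle\ge c_0Z^2-C\ell^2\Theta^2,\qquad\Sigma_2\ge\varepsilon_0h\sum_i\eta_i^2U_{i,2}.\tag{4.9}$$

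To treat $\Sigma_1$ we use the identities
$$\bar t_i:=\tfrac12(t_i+t_{i+1})=\eta_i\eta_{i+1}m_i+\tfrac12(\eta_{i+1}-\eta_i)(w_{i+1,1}-w_{i,1}),$$
$$t_{i+1}-t_i=\eta_{i+1}(w_{i+1,1}-w_{i,1})+(\eta_{i+1}-\eta_i)w_{i,1}.$$
Since there are $O(h^{-1})$ nodes and $\ell h\le1$, they imply
$$h\sum_i|t_{i+1}-t_i|\le Ch^{1/2}Z+\ell h\Theta,\qquad h\sum_i|t_i|\le X+Ch^{1/2}Z+\ell h\Theta.\tag{4.10}$$
Summation by parts gives
$$\Sigma_1=h\sum_i(p_i-s_i-f_{i,1})\bar t_i-\frac h2\sum_i(s_i-s_{i-1})t_i+\frac h2\sum_if_{i,1}(t_{i+1}-t_i).$$
The factors $p_i-s_i-f_{i,1}$ are bounded. By (4.1) and (4.4), $(p_i-s_i-f_{i,1})m_i\ge\varepsilon_0|m_i|$ in $J_0$. Using also (3.8) and (4.10), we obtain
$$\Sigma_1\ge\varepsilon_0h\sum_i\eta_i\eta_{i+1}|m_i|-C\ell h^{3/2}Z-ChX-C(h+\varepsilon)\big(h^{1/2}Z+\ell h\Theta\big).$$
Insert this and (4.9) into (4.8). For small $h$, Young's inequality yields
$$Z^2+X\le C\big(\ell^2\Theta^2+\ell^2h^3+h\varepsilon^2\big).$$
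This contains (4.6). Together with (4.10) it gives (4.7). ∎

**Lemma 4.2.** *For every compact interval $J\subset I$ and all small $h$,*
$$\max_{x_i\in J}|U_i|+\sum_{x_i\in J}|m_i|\le Ch^2,\qquad U_{i,2}=0\quad\text{for }x_i\in J.$$

**Proof.** *Step 1.* We first show that $h\sum_{x_i\in J}|U_i|\le h^{1/2}$.

For $n\ge0$ let $J_n$ be the closed $2^{-n}d$-neighbourhood of $J$, where $d>0$ is so small that $J_0\subset I$. Take $\chi=1$ near $J_0$ and set $J_{-1}=J_*$. Put
$$\Theta_n=h\sum_{x_i\in J_n}|U_i|,\qquad\delta=\Theta_{-1}.$$
By Theorem 1.1, $\delta\to0$ as $h\to0$. Clearly $\Theta_0\le\delta$.

Suppose that $\Theta_k\le8^{-k}\delta$ for $0\le k\le n$, and that $\Theta_n>h^{1/2}$. Then $2^n\le h^{-1/6}$. Let $\varphi$ be the restriction of $U$ to $J_n$. Choose $\eta$ equal to $1$ on $J_{n+1}$ and supported in the $\frac342^{-n}d$-neighbourhood of $J$, with $\ell=C2^n\le h^{-1}$. By (4.3), the equation in (4.5) holds with
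$$f_i=-h^{-1}\sum_{x_{i'}\notin J_n}S_{ii'}\,\chi(x_{i'})U_{i'}.$$
For $0\le k\le n$, the distance of $J_{k-1}\setminus J_k$ from $\operatorname{supp}\eta$ is at least $2^{-k}d/4$. Hence (3.6) gives
$$|f_i|\le C\sum_{k=0}^n4^k\Theta_{k-1}\le C\delta\le\varepsilon_0,$$
with $C$ independent of $n$. Since $\Theta_n>h^{1/2}$, (4.7) yields
$$\Theta_{n+1}\le C4^n\Theta_n^2\le C16^{-n}\delta^2\le8^{-n-1}\delta$$
as soon as $8C\delta\le1$. The induction therefore continues until $\Theta_n\le h^{1/2}$, which must happen for some $n$.

*Step 2.* Now use Lemma 4.1 with $\varphi=\chi U$, $\varepsilon=0$ and a fixed $\eta$ equal to $1$ near $J$. Suppose that $h\sum|U_i|=O(h^s)$ on all compact subintervals of $I$. By (4.7), the same holds with the exponent $\min(2s,\,s+\frac12,\,2)$. Starting from $s=\frac12$, we obtain successively $s=1,\frac32,2$. Then (4.6) gives
$$\sum_{x_i\in J}\big(|m_i|+U_{i,2}\big)\le Ch^2.$$

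*Step 3.* Put
$$c_i=(-1)^ih^{-2}U_{i,1},\qquad\text{so that}\qquad c_{i+1}-c_i=-2(-1)^ih^{-2}m_i.\tag{4.11}$$
By Step 2, the sums $h\sum|c_i|$ and $\sum|c_{i+1}-c_i|$ over $J$ are bounded. Hence $c_i$ is bounded, and $U_i=O(h^2)$ on every compact subinterval of $I$.

By (3.6), $(S(\chi U))_i=O(h^2)$. Now (4.3) and (4.4) show that $\sigma_{i,2}(u_h)<0$ in $J$, and (4.2) gives $U_{i,2}=0$. ∎

## 5. PASSAGE TO THE LIMIT

**Proof of Theorem 2.1.** Let $J\subset I$ be a compact interval. Take $\chi=1$ near $J$, and define $Y$ and $s_i$ as in Section 4. Put
$$z_i=(-1)^i\big[p_i-\tfrac12(s_i+s_{i+1})\big].$$
By (3.8), $z_i=(-1)^i(p_i-p(x_i))+o(1)$ on $J$. From (4.1), (4.3) and (3.9) we get
$$\begin{aligned}z_i-z_{i-1}&=(-1)^i\big[2\big(\sigma_{i,1}(u_h)-s_i\big)-\tfrac12(s_{i+1}-2s_i+s_{i-1})\big]\\&=-2(-1)^ih^{-1}\big(S(\chi U)\big)_{i,1}+hB'(x_i)+o(h).\end{aligned}\tag{5.1}$$

The right-hand side is $O(h)$ by Lemma 4.2 and (3.6). Thus the linear interpolants of $z_i$ are bounded and uniformly Lipschitz on $J$. Those of $c_i$ from (4.11) are bounded and have uniformly bounded variation. We apply the theorems of Arzelà–Ascoli and Helly, and a diagonal process over $J$. This gives a subsequence along which (2.2) holds with a locally Lipschitz $\alpha$, and along which the interpolants of $c_i$ converge in $L^1_{\rm loc}(I)$ to a function $c$.

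Multiply (5.1) by $\psi(x_i)$, where $\psi$ is smooth and supported inside $J$, and sum. By Lemma 4.2, the vector $\chi U$ has vanishing second components and Euclidean norm $O(h^{3/2})$. Hence (3.7) gives
$$h^{-1}\sum_i(-1)^i\psi(x_i)\big(S(\chi U)\big)_{i,1}=\kappa h\sum_i\psi(x_i)c_i+O(h).$$
In the limit we obtain
$$(\alpha-B)'=-2\kappa c\qquad\text{in }I.\tag{5.2}$$

Using $|p_i|\le g_i$ for even and for odd $i$, we find $|p\pm\alpha|\le g$, that is, $|\alpha|\le r$.

Let $\alpha<r$ on a compact interval. For small $h$ we have there
$$(-1)^ip_i\le|p(x_i)|+\alpha(x_i)+o(1)<g_i.$$
The friction law (4.1) then excludes $(-1)^im_i>0$. By (4.11), $c_i$ is non-decreasing, and by (5.2), $\alpha-B$ is concave. In the same way, $\alpha>-r$ implies $(-1)^im_i\ge0$, so that $\alpha-B$ is convex. This proves (i).

Suppose that $m_i=0$ for all edges in $I'$, along a further subsequence. Then $c$ is constant on $I'$ by (4.11), and $\alpha-B$ is affine there by (5.2). Since $m_i\ne0$ implies $|p_i|=g_i$, this proves (ii).

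Finally, assume (A4) and let $\alpha,\tilde\alpha$ be two amplitudes. On a component of the open set $\{\alpha>\tilde\alpha\}$ we have $\alpha>-r$ and $\tilde\alpha<r$. Hence
$$\alpha-\tilde\alpha=(\alpha-B)-(\tilde\alpha-B)$$
is convex there. It tends to zero at both ends of the component, by continuity or by (A4), so it cannot be positive. Thus $\alpha\le\tilde\alpha$, and by symmetry $\alpha=\tilde\alpha$. Uniqueness of the limit gives the convergence of the whole family. ∎

## AN EXAMPLE

Let $\Omega=(-2,2)\times(0,2)$. Let $\Gamma_K$ be the bottom side, $\Gamma_u$ the top side and $\Gamma_\tau$ the two lateral sides. We use the mesh (A3) in the whole of $\Omega$, with $h=1/n$. Let $g$ be constant and choose
$$0<k\le g,\qquad b>0,\qquad P_0>4b+2k.$$

We combine a Cattaneo-type partial slip field with a polynomial field that produces a parabolic pressure. Let $\Psi$ be holomorphic in the upper half-plane, with
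$$\Psi'(z)=\frac{k(M+G)}{2MG}\sqrt{z^2-1},\qquad\Psi(0)=0,$$
where $\sqrt{z^2-1}\sim z$ at infinity. Put
$$u^{(1)}=(\operatorname{Re}\Psi,0)-\frac{M-G}{M+G}\,y\,\nabla\operatorname{Im}\Psi,$$
$$u^{(2)}=\Big(\frac gG\,y-\frac{b(M-G)}{MG}\,xy^2,\ \ \frac{bx^2-P_0}M\,y+\frac{b(M-2G)}{3MG}\,y^3\Big).$$
Both fields satisfy $G\Delta v+(M-G)\nabla\operatorname{div}v=0$.

Let $u=\zeta(y)(u^{(1)}+u^{(2)})$, where $\zeta$ is smooth, equals $1$ for $y\le1$ and vanishes near $y=2$. Define $F=-\operatorname{div}\tau(u)$ and $P=\tau(u)n$. These data are of class $C^\infty$, and $F=0$ for $y\le1$. The second derivatives of $u$ are $O(|z^2-1|^{-1/2})$, so $u\in(H^2(\Omega))^2$.

On $\Gamma_K$ we have $u_2=0$. Further, $u_1=0$ for $|x|\le1$, $u_1>0$ for $|x|>1$, and
$$p=g-k\sqrt{(1-x^2)_+},\qquad T_n=bx^2-P_0-\frac{kG}M\operatorname{sign}x\,\sqrt{(x^2-1)_+}<0.$$
By Green's formula, $u$ is the solution of the contact problem. Conditions (A1)–(A4) hold on $I=(-1,1)$, with
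$$r=k\sqrt{1-x^2},\qquad B=qx^2+\mathrm{const},\qquad q=\beta b.$$
If $q\le k$, put $\xi=0$. If $q>k$, let $\xi\in(0,1)$ be the unique root of
$$q(1-\xi)\sqrt{1-\xi^2}=k.$$

**Theorem.** *In this example*
$$\|u-u_h\|_{1,\Omega}\le Ch,\qquad c_0h^{1/2}\le\|\lambda-\lambda_h\|_{-1/2}\le Ch^{1/2},$$
*and* (2.2) *holds for the whole family with*
$$\alpha(x)=\begin{cases}-k\sqrt{1-x^2},&|x|<\xi,\\-q\,(1-|x|)\,(1+|x|-\xi-\xi^2),&\xi\le|x|<1.\end{cases}$$
*In particular, $|\lambda_h-\lambda|\to|\alpha|/g>0$ locally uniformly in $(-1,1)$. If $q>k$, every open subinterval of $(-\xi,\xi)$ contains a slipping edge for all small $h$.*

**Proof.** We first check that $\alpha$ is an amplitude. For $q\le k$ we have $\alpha=-q(1-x^2)$, so $|\alpha|\le r$ and $\alpha-B$ is constant.

Let $q>k$. By the choice of $\xi$, the function $\alpha$ is of class $C^1$ on $I$, and it is negative. On $\xi<|x|<1$ we have $(\alpha-B)''=0$. On $|x|<\xi$ we have $\alpha=-r$ and
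$$(\alpha-B)''=k(1-x^2)^{-3/2}-2q\le\frac q{1+\xi}-2q<0.$$
On $[\xi,1]$ the function $\alpha+r$ vanishes at both ends, and its derivative vanishes at $\xi$. Its second derivative $2q-k(1-x^2)^{-3/2}$ is positive at $\xi$ and decreasing. The function is thus first convex and then concave, whence $\alpha+r\ge0$. So $\alpha$ is an amplitude. The assertions on oscillation and slip follow from Theorem 2.1.

To estimate the displacement, let $\Pi$ denote the edgewise mean on $\Gamma_K$ and put $w=\pi_hu-u_h$. The minimizing property of $u_h$ gives
$$a(u_h,w)-L(w)+j_h(\pi_hu)-j_h(u_h)\ge0.$$
Green's formula gives
$$a(u,w)-L(w)=-\int_{\Gamma_K}pw_1+\int_{\Gamma_K}T_nu_{h,2}\le-\int_{\Gamma_K}pw_1.$$
As $\pm1$ are nodes, $j_h(\pi_hu)=\int_{\Gamma_K}(\Pi p)\,\pi_hu_1$. Also $j_h(u_h)\ge\int_{\Gamma_K}(\Pi p)\,u_{h,1}$. Therefore
$$a(u-u_h,w)\le\int_{\Gamma_K}(\Pi p-p)(w_1-\Pi w_1)\le Ch\,\|p\|_{1/2}\,\|w\|_{1,\Omega}.$$
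Korn's inequality and the bound $\|u-\pi_hu\|_{1,\Omega}\le Ch$ yield $\|u-u_h\|_{1,\Omega}\le Ch$. The two bounds for $\lambda-\lambda_h$ follow from (1.1) and (2.3). ∎

**Remark.** As $b\to\infty$ with $k$ fixed, $\xi\to1$, so the region of false slip exhausts the stick zone. If $k=g<q$, the exact multiplier vanishes at $x=0$, while the values of $\lambda_h$ on the two edges adjacent to this point tend to $+1$ and $-1$.
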